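# The Optimal Regret Curve of Distributed One-Point Optimization with Decision-Dependent Convex Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed online convex optimization in which each agent observes one function value per round and the objectives may react to the current decisions. The accumulated variation $\Theta$ of the objectives is unknown. Let $d$ be the dimension, $D$ the network diameter and $T$ the horizon. For every $B\in[(d+D)^2,T]$ we give a residual feedback algorithm whose regret, up to logarithmic factors, is at most $B$ when $\Theta\le B/d$ and at most $B+T\min\{1,\sqrt d\,\Theta/B\}$ otherwise. We then prove that no algorithm with regret $B$ on stationary problems improves on this curve at any $\Theta$, again up to logarithms. For long horizons the optimal regret therefore jumps from $B$ to $T/\sqrt d$ at $\Theta\approx B/d$. For known $\Theta\ge(d+D)^2/d$, it follows that the minimax regret on every connected network has order $\min\{T,\ d^{1/4}\sqrt{T\Theta},\ d\Theta\}$.

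## 1. Introduction

In many online problems, evaluating the objective changes it, so the same function cannot be queried twice. The one-point gradient estimator [1] needs a single query but has large variance. One-point residual feedback (ORF) [2] reduces the variance by subtracting the previous observation.

Wang, Mo, Zuo and Zheng [3] brought ORF to networks in order to treat objectives that depend on the agents' decisions. With parameters that do not depend on the accumulated variation $\Theta$, they state regret bounds $O(\max\{T^{2/3},\Theta^2\})$ for Lipschitz convex objectives and $O(\max\{T^{1/2},\Theta^2\})$ for smooth ones. Their analysis uses the unbiasedness of the estimator. This property fails when the objective reacts to the current perturbation, even if it only does so by an additive constant. It thus remains to find out what regret is possible in the model that motivates [3].

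Several lines of work are related.

- When the objective cannot see the current decision, regret $\mathrm{poly}(d)\sqrt T$ is attainable [4, 5], and the current bound is $\tilde O(d^{3/2}\sqrt T)$ [6].
- Bounds in terms of variation are known for finitely many actions [7, 8] and for two queries per round [9].
- Perturbations chosen after the decision have been studied for linear objectives [10, 11] and for smooth convex objectives [12].
- For the offline minimization of one convex function, the largest tolerable evaluation error is known up to logarithms [13, 14].

In this paper we determine the best possible regret as a function of $\Theta$, for all $\Theta$ at once. Define
$$
\Phi(B,\Theta)=\begin{cases}B,&\Theta\le B/d,\\ B+T\min\{1,\sqrt d\,\Theta/B\},&\Theta>B/d.\end{cases}\tag{1}
$$
Up to logarithms, each curve $\Phi(B,\cdot)$ with $(d+D)^2\le B\le T$ is attained by a single algorithm, and every algorithm lies above the curve given by its own stationary regret (Theorem 4). The contributions are as follows.

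**1.** Compared with [2, 3], we allow the objectives to depend arbitrarily on the current decisions, and all our queries are feasible. A bound $\tilde O(T^a+\Theta^q)$ is attainable if and only if $aq\ge1$. In particular, $\tilde O(\sqrt T+\Theta^2)$ needs no smoothness, and its exponent $2$ cannot be lowered.

**2.** Compared with [4–6, 12], we remove the polynomial dependence on the horizon. When $\Theta$ is known, the regret is $\tilde O(d\Theta+(d+D)^2)$. The coefficient $d$ is optimal, and the network enters only through the additive term.

**3.** Compared with the offline thresholds of [13, 14], we describe how an online method must degrade beyond the variation for which it was tuned. The regret stays flat up to $\Theta\approx B/d$, jumps there, and then grows linearly until $\Theta\approx B/\sqrt d$.

We use several known ideas. Newton steps with Gaussian exploration, the convex extension and restarts after negative regret come from [4–6]. Our quadratic model has the form used in [6]. Favoring a recently successful action is an idea of [7], and interleaving two learners to absorb delay is from [15]. The lower bound combines the hidden direction of [13], in the form given in [14], with the device of charging an attack to the unattacked regret [10].

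Section 2 gives the model and the estimators. Sections 3 and 4 treat large and small $B$, respectively. Section 5 proves the lower bound and assembles the results.

**Notations.** $\mathbb B$ is the Euclidean unit ball of $\mathbb R^d$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. For a symmetric matrix $M$, both $M(v)$ and $\|v\|_M^2$ denote $v^\top Mv$.

## 2. Problem Formulation and Preliminaries

### 2.1 Problem Formulation

There are $N$ agents on a known connected undirected graph of diameter $D$. Put $m=d+D$. Each round $t=1,\dots,T$ proceeds as follows.

1. Each agent $i$ chooses $x_t^i\in\mathcal X$.
2. The environment sees all decisions so far, including those of round $t$, and chooses functions $f_t^1,\dots,f_t^N$.
3. Agent $i$ observes only $f_t^i(x_t^i)$ and exchanges messages with its neighbors.

The agents share random numbers. The environment sees neither these numbers nor the messages. One agent can also draw the numbers and send them ahead, at the cost of $D$ idle rounds.

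**Assumption 1.** $\mathcal X$ is compact and convex, and $\kappa^{-1}\mathbb B\subseteq\mathcal X\subseteq\mathbb B$.

**Assumption 2.** Every $f_t^i:\mathcal X\to\mathbb R$ is convex and $1$-Lipschitz.

No bound on the function values is assumed. Let $F_t=\frac1N\sum_if_t^i$. The variation and the regret are
$$
\Theta_T=\frac1N\sum_{i=1}^N\sum_{t=2}^T\sup_{\mathcal X}|f_t^i-f_{t-1}^i|,\qquad 
R^T=\frac1N\sum_{t=1}^T\sum_{i=1}^Nf_t^i(x_t^i)-\min_{y\in\mathcal X}\sum_{t=1}^TF_t(y).
$$
This is the regret of [3] divided by $N$, and it never exceeds $2T$. All our results also hold with $F_t(x_t^i)$ in place of $f_t^i(x_t^i)$. Indeed, our algorithms make all agents play the same point, and in our lower bound the local objectives differ only by constants.

**Definition 1.** The *regret curve* $\mathcal R(\Theta)$ of an algorithm is the supremum of $\mathbb ER^T$ over environments that always satisfy $\Theta_T\le\Theta$. Its *stationary regret* is $\mathcal R(0)$.

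Throughout, $L=C\log(2dNT)$, where $C$ is a sufficiently large constant depending only on $\kappa$. Constants in $O(\cdot)$ depend only on $\kappa$ and not on $C$, and $\tilde O(\cdot)$ also hides powers of $L$. We take $C$ so large that each fixed polynomial in $d,N,T,L$ occurring below is at most $e^{L/100}$.

### 2.2 Preliminaries

Let $\pi(x)=\min\{a\ge1:x\in a\mathcal X\}$. This function is $\kappa$-Lipschitz. The following extension is a variant of the one in [5, 6].

**Lemma 1.** *Let $h:\mathcal X\to[1,5]$ be convex and $1$-Lipschitz. Then $\varphi(x)=\pi(x)h(x/\pi(x))$ is convex and $7\kappa$-Lipschitz on $\mathbb R^d$. It equals $h$ on $\mathcal X$, and $\varphi(x)\ge h(x/\pi(x))$.*

*Proof.* The perspective $ah(x/a)$ is jointly convex on $\{(x,a):a\ge\pi(x)\}$. For $a'\ge a\ge\pi(x)$,
$$a'h(x/a')\ge a'h(x/a)-(a'-a)\|x/a\|\ge ah(x/a).$$
So $\varphi(x)$ is the minimum of the perspective over $a$, and $\varphi$ is convex. Also,
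$$|\varphi(x)-\varphi(y)|\le5|\pi(x)-\pi(y)|+\|\pi(y)x/\pi(x)-y\|\le(6\kappa+1)\|x-y\|.$$
The other claims are immediate. ∎

The next lemma extracts a gain from curvature against a comparator at any distance.

**Lemma 2.** *Let $\varphi$ be convex and $\Lambda$-Lipschitz, and let $X\sim\mathcal N(\mu,\Sigma)$ with $\Sigma\succ0$ and $\Lambda\|\Sigma^{1/2}\|\le1$. Let $g,H$ be the gradient and Hessian at $0$ of $w\mapsto\mathbb E\varphi(X+w)$. If $\rho\ge\max\{1,\|\Sigma^{-1/2}(y-\mu)\|\}$, then*
$$
\mathbb E\varphi(X)-\varphi(y)\le\langle g,\mu-y\rangle+5\operatorname{tr}(\Sigma H)-\frac{\|y-\mu\|_H^2}{20\rho\sqrt L}+(5d+\rho)e^{-L}.
$$

*Proof.* After an affine change of variables, $\mu=0$, $\Sigma=I$ and $\varphi$ is $1$-Lipschitz. Put $\psi(w)=\mathbb E\varphi(X+w)$.

We first compare Hessians by the Hölder argument behind Wang's Harnack inequality [16]. Fix a unit vector $v$ and let $\chi(w)=v^\top\nabla^2\psi(w)v$. Gaussian integration by parts gives $\chi\le1$. By convexity, $\chi(w)=\int\gamma(x-w)\,d\omega(x)$ for a nonnegative measure $\omega$, where $\gamma$ is the standard Gaussian density. If $\|w-w_0\|^2\le1/L$ and $w_1=w_0+L(w-w_0)$, then
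$$\gamma(x-w)\le e^{1/2}\gamma(x-w_0)^{1-1/L}\gamma(x-w_1)^{1/L}.$$
Hölder's inequality gives $\chi(w)\le e^{1/2}\chi(w_0)^{1-1/L}\le5(\chi(w_0)+e^{-L})$. Hence
$$
\tfrac15H-e^{-L}I\preceq\nabla^2\psi(w)\preceq5H+5e^{-L}I\qquad\text{for }\|w\|\le L^{-1/2}.\tag{2}
$$

Now take $a=1/(2\rho\sqrt L)$ and $w=ay$. Averaging the tangent inequality of $\varphi$ at $X+w$ gives
$$\varphi(y)\ge\psi(w)+\langle\nabla\psi(w),y-w\rangle-\operatorname{tr}\nabla^2\psi(w).$$
Here $\psi(w)\ge\psi(0)+\langle g,w\rangle$, and by (2),
$$\langle\nabla\psi(w)-g,y-w\rangle=(1-a)\int_0^ay^\top\nabla^2\psi(ty)y\,dt\ge\frac a{10}\|y\|_H^2-\rho e^{-L}.$$
Bounding the trace by (2) completes the proof. ∎

**The common protocol.** Both algorithms use $n=m\lfloor T/(3m)\rfloor$ *cycles* of three rounds, and play $0$ in the remaining rounds. They have parameters $s,\sigma>0$ and $p\in[0,1]$. Before cycle $k$ they select $\mu_k$ and $\Sigma_k$, and the following conditions always hold:
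$$
\mu_k\in\mathcal X,\qquad s^2I\preceq\Sigma_k\preceq(\sigma/L)^2I,\qquad s\ge\frac1{\sqrt d\,TL^3},\qquad\sigma\le\frac1{\sqrt d\,L}.\tag{3}
$$
Draw independent $u_k,u_k'\sim\mathcal N(0,I)$. Set $X_k=\mu_k+\Sigma_k^{1/2}u_k$ and $x_k=X_k/\pi(X_k)$, and define $X_k',x_k'$ from $u_k'$ in the same way. In rounds $3k-2$, $3k-1$, $3k$ all agents play $z_k$, $x_k'$, $x_k$, respectively. The point $z_k$ is defined in (5) below. The residual is
$$
Y_k=\operatorname{clip}_{[-\sigma,\sigma]}\Big(\pi(X_k)\big[F_{3k}(x_k)-F_{3k-2}(z_k)+3\big]-\pi(X_k')\big[F_{3k-1}(x_k')-F_{3k-2}(z_k)+3\big]\Big).\tag{4}
$$
When $X_k,X_k'\in\mathcal X$, this is the clipped difference of two consecutive observations.

The argument of the clip is an average of local quantities. Summing them up a breadth-first spanning tree and broadcasting the result delivers $Y_k$ to every agent within $2D$ rounds. This uses one scalar per cycle in each direction of each tree edge.

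Let $x_k^-=x_k'$ if $Y_k>0$, and $x_k^-=x_k$ otherwise. This is the point that appeared better. Set $z_k=0$ for $k\le m$, and
$$
z_k=(1-p)\frac{x_{k-1}+x_{k-1}'}2+p\,x_{k-m}^-\qquad\text{for }k>m.\tag{5}
$$
Since $3(m-1)\ge2D$, this point can be computed in time.

The cycles are divided into *blocks* of $m$, and $(\mu_k,\Sigma_k)$ is constant on each block. Two copies of the update rule serve the odd and the even blocks. Each copy therefore knows all its past residuals when its next block starts. An *interval* is the set of cycles in a run of consecutive blocks of one copy.

**The estimators.** Define
$$\tilde g_k=Y_k\Sigma_k^{-1/2}u_k,\qquad\tilde H_k=Y_k\Sigma_k^{-1/2}(u_ku_k^\top-I)\Sigma_k^{-1/2}.$$
Let $\varphi_k$ be the extension of $F_{3k-2}-F_{3k-2}(z_k)+3$ given by Lemma 1. Let $\mathbb E_k$ denote expectation given the history through round $3k-2$. Under $\mathbb E_k$, the function $\varphi_k$ is fixed and $u_k,u_k'$ are fresh.

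Put $Y_k^0=\varphi_k(X_k)-\varphi_k(X_k')$. If $Y_k$ were replaced by $Y_k^0$, the conditional means of the two estimators would be the gradient $g_k$ and the Hessian $H_k\succeq0$ of Lemma 2 for $(\varphi_k,\mu_k,\Sigma_k)$. The actual estimators are biased, and the next lemma controls their total error.

Write $\vartheta_k=\sup_{\mathcal X}|F_{3k-1}-F_{3k-2}|+\sup_{\mathcal X}|F_{3k}-F_{3k-1}|$ and $\Theta_I=\sum_{k\in I}\vartheta_k$. Note that $\sum_k\vartheta_k\le\Theta_T$. For $v=(y,a)\in\mathbb R^{d+1}$, put
$$v_k=y-a\mu_k,\qquad\rho_I(v)=\max\Big\{\|v\|,\ \max_{k\in I}\|\Sigma_k^{-1/2}v_k\|\Big\}.$$
We abbreviate $(y,1)$ by $\bar y$.

**Lemma 3.** *Fix $S\ge4dL\sigma$ and put $\Delta_I=L^2(\Theta_I+\sqrt{d\sigma S})$. There is an event $\Omega$ of probability at least $1-1/T$ on which the following hold.*

*(a) For all $k$ we have $\|u_k\|^2\le dL$, $\ \pi(X_k),\pi(X_k')\le2$, $\ |Y_k^0|\le\sigma$ and $|Y_k-Y_k^0|\le4\vartheta_k$. In every block, the $d\times m$ matrix with columns $u_k$ has norm at most $\sqrt{mL}$.*

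*(b) For every interval $I$ with $\sum_I|Y_k|\le S$ and every $v\in\mathbb R^{d+1}$,*
$$
\Big|\sum_I\langle\tilde g_k-g_k,v_k\rangle\Big|\le\Delta_I\rho_I(v),\qquad
\Big|\sum_Iv_k^\top(\tilde H_k-H_k)v_k\Big|\le\Delta_I\rho_I(v)^2,
$$
*and $\big|\sum_I\operatorname{tr}(\Sigma_k(\tilde H_k-H_k))\big|\le d\Delta_I$.*

*Proof.* (a) The variable $Y_k^0$ is a centered $O(\sigma/L)$-Lipschitz function of $(u_k,u_k')$. By Gaussian concentration, each of the bounds $|Y_k^0|\le\sigma$, $\|u_k\|^2\le dL$, $\|u_k'\|^2\le dL$ and the matrix bound fails with probability at most $2e^{-L/3}$. For the matrix bound we use $m\ge d$. When all of them hold, (3) gives $\pi(X_k),\pi(X_k')\le1+\kappa L^{-3/2}\le2$. The argument of the clip in (4) is then within $4\vartheta_k$ of $Y_k^0$, and clipping cannot increase this distance.

(b) Fix an interval $I$ and a predictable sequence of vectors with $\|w_k\|\le1$. Let $\zeta_k=\langle u_k,w_k\rangle$. Take either $\psi_k=\zeta_k$ for all $k$, or $\psi_k=\zeta_k^2-\|w_k\|^2$ for all $k$. Put
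$$Z_k=Y_k^0\psi_k\mathbf 1\{|Y_k^0|\le\sigma,\ \zeta_k^2\le L\}.$$
Then $|Z_k|\le L\min\{\sigma,|Y_k^0|\}$. By the Cauchy–Schwarz inequality, $|\mathbb E_kZ_k-\mathbb E_k[Y_k^0\psi_k]|=O(\sigma e^{-L/4})$.

Let $\tau=\sqrt{d/(L\sigma S)}\le1/(2L\sigma)$. Since $e^{x-x^2}\le1+x$ for $|x|\le1/2$,
$$\mathbb E_k\exp\big(\pm\tau(Z_k-\mathbb E_kZ_k)-\tau^2Z_k^2\big)\le1.$$
Moreover $\mathbb E_k\exp(\frac14\zeta_k^2\mathbf 1\{\zeta_k^2>L\})\le1+2e^{-L/8}$. By Markov's inequality, outside an event of probability $3e^{-dL}$,
$$
\Big|\sum_I(Z_k-\mathbb E_kZ_k)\Big|\le\tau\sum_IZ_k^2+\frac{dL}\tau,\qquad\sum_I\zeta_k^2\mathbf 1\{\zeta_k^2>L\}\le4(dL+1).
$$
If (a) holds and $\sum_I|Y_k|\le S$, then $\sum_IZ_k^2\le L^2\sigma(S+4\Theta_I)$ and
$$|Y_k\psi_k-Z_k|\le4L\vartheta_k+\sigma\zeta_k^2\mathbf 1\{\zeta_k^2>L\}.$$
Together these give
$$
\Big|\sum_I\big(Y_k\psi_k-\mathbb E_k[Y_k^0\psi_k]\big)\Big|=O\big(L\Theta_I+L^{3/2}\sqrt{d\sigma S}\big).\tag{6}
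$$

Taking $w_k$ to be each coordinate vector in turn proves the trace bound. For the other two bounds, take an $e^{-L/10}$-net of the unit sphere of $\mathbb R^{d+1}$. For each net point $v'$ and each power of two $\rho\in[1,8/s]$, let $w_k=\rho^{-1}\Sigma_k^{-1/2}v_k'$ if this vector has norm at most $1$, and $w_k=0$ otherwise. Counting all intervals, we use (6) at most $e^{dL/2}$ times, so a union bound applies.

For a unit vector $v$, choose the nearest net point $v'$ and a power of two $\rho\in[\rho_I(v'),2\rho_I(v')]$. Then $\rho\le4\rho_I(v)$. All the gradients, Hessians and estimators have norm $O(\sigma dL/s^2)$, so replacing $v'$ by $v$ changes either sum by at most $\sigma$. The spare factor $L^{1/2}$ in $\Delta_I$ absorbs the constants. Homogeneity extends the bounds to all $v$. ∎

For a set $I$ of cycles, define
$$U_I(y)=\sum_{k\in I}\big(\mathbb E_k\varphi_k(X_k)-\varphi_k(y)\big),$$
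and write $U$ when $I$ consists of all cycles. The next lemma shows that rule (5) turns large residuals into negative regret.

**Lemma 4.** *Suppose that $\Theta_T\le\Theta$ and that, on $\Omega$, $\ \max_{y\in\mathcal X}U(y)-\frac p6\sum_k|Y_k|\le K$ for a constant $K\ge0$. Then*
$$\mathbb ER^T\le3K+O\big(m+(1+pm)\Theta\big).$$

*Proof.* Let $h_k=F_{3k-2}-F_{3k-2}(0)$, so that $|h_k|\le1$. Evaluating the regret of each cycle $k$ on $h_k$ changes the total by $O(\Theta)$. On $\mathcal X$ we have $\varphi_k=h_k+c_k$, where $c_k=3-h_k(z_k)$. Put
$$\ell_k=\tfrac12\big(\varphi_k(X_k)+\varphi_k(X_k')\big)-c_k.$$
On $\Omega$, Lemmas 1 and 3(a) give $|\ell_k|\le10$ and
$$h_k(x_k)+h_k(x_k')\le2\ell_k,\qquad h_k(x_k^-)\le\ell_k-\tfrac12|Y_k|+2\vartheta_k.$$
By (5) and convexity, for $k>m$,
$$
h_k(z_k)\le(1-p)\big(\ell_{k-1}+\sup_{\mathcal X}|h_k-h_{k-1}|\big)+p\big(\ell_{k-m}-\tfrac12|Y_{k-m}|+2\vartheta_{k-m}+\sup_{\mathcal X}|h_k-h_{k-m}|\big).
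$$
The first suprema sum to at most $2\Theta$, and the second to at most $2m\Theta$. Shifting the indices costs $O(m)$, as do the unused rounds. Therefore, on $\Omega$,
$$
R^T\le3\max_{y}\sum_k(\ell_k-h_k(y))-\frac p2\sum_k|Y_k|+O(m+(1+pm)\Theta)\le3K+3W+O(m+(1+pm)\Theta),
$$
where $W=\sum_k(\ell_k-\mathbb E_k\ell_k)$. Since $\mathbb EW=0$ and $\mathbb EW^2\le T$, we have $\mathbb E[W\mathbf 1_\Omega]\le\sqrt{T\,\mathbb P(\Omega^c)}\le1$. The event $\Omega^c$ contributes at most $2$ to $\mathbb ER^T$. ∎

## 3. Distributed First-Order ORF Algorithm

When the target $B$ is large, projected gradient steps suffice.

> **Algorithm 1** (run by each copy)
>
> **Initialization:** $s=B/(\sqrt d\,TL^3)$, $\ \sigma=sL$, $\ p=0$, $\ \eta=(mTL^3)^{-1/2}$ and $\mu=0$.
>
> **For** each block of this copy:
> 1. Run the protocol with $\mu$ and $\Sigma=s^2I$.
> 2. Replace $\mu$ by the Euclidean projection of $\mu-\eta\sum_{k\in\text{block}}\tilde g_k$ onto $\mathcal X$.

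**Theorem 1.** *Under Assumptions 1 and 2, if $\sqrt{mT}\le B\le T$, then Algorithm 1 satisfies*
$$\mathcal R(\Theta)=\tilde O\big(B+\sqrt d\,T\Theta/B\big)\qquad\text{for all }\Theta\ge0.$$

*Proof.* Condition (3) holds, and $T\ge m\ge d$. Use Lemma 3 with $S=4L\sigma T$, work on $\Omega$, and let $I$ consist of all cycles of one copy.

By Lemma 3(a), each block sum of the $\tilde g_k$ has squared norm at most $mL\cdot m\sigma^2/s^2=m^2L^3$. There are at most $T/m$ blocks, so the usual telescoping bound for projected gradient descent gives
$$\sum_I\langle\tilde g_k,\mu_k-y\rangle\le\frac1{2\eta}+\frac\eta2mTL^3=\sqrt{mTL^3}.$$
The Gaussian smoothing of $\varphi_k$ is convex and lies within $7\kappa s\sqrt d$ of $\varphi_k$. Since $\rho_I(\bar y)\le2/s$, Lemma 3(b) yields
$$U_I(y)\le\sqrt{mTL^3}+\frac{2\Delta_I}s+7\kappa s\sqrt d\,T=\tilde O\Big(\sqrt{mT}+\frac\Theta s+B\Big).$$
Add the bounds for the two copies and apply Lemma 4. ∎

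## 4. Distributed Second-Order ORF Algorithm

For $B\ll T/\sqrt d$, Theorem 1 does not give the flat part of (1). To obtain it, we adapt the covariance to the observed curvature. We also keep the covariance above $s^2I$, which controls the regret after the variation has made the curvature estimates unreliable.

The parameters are
$$
A=BL^{12},\quad r=dL^3,\quad\lambda=\frac1{rL},\quad s=\frac B{\sqrt d\,TL^3},\quad\sigma=\frac{L^2}r,\quad S_0=\frac{A^2}{r^2m\sigma L^6},\quad p=\frac{6A}{S_0}=\frac{6dm}{BL}.
$$
Each copy works in *epochs*. Number the blocks of an epoch by $j=1,2,\dots$, and let $I_j$ be the set of cycles in its first $j$ blocks. We write $\mu_j,\Sigma_j,v_j$ for the common values in block $j$. Define a quadratic form on $\mathbb R^{d+1}$ and a function on $\mathcal X$ by
$$
\tilde M_j(v)=\frac AL\|v\|^2+\lambda\sum_{k\in I_j}v_k^\top\tilde H_kv_k,\qquad Q_j(y)=\sum_{k\in I_j}\langle\tilde g_k,y-\mu_k\rangle+\tilde M_j(\bar y).
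$$
Let $P_j$ be the upper left $d\times d$ submatrix of $\tilde M_j$.

> **Algorithm 2** (run by each copy)
>
> **Initialization of an epoch:** $\mu_1=0$ and $\tilde M_0=(A/L)I$.
>
> **For** $j=1,2,\dots$:
> 1. Run a block with $\mu_j$ and $\Sigma_j=(A/r^2)P_{j-1}^{-1}+s^2I$.
> 2. **(T1)** If $\tilde M_j\not\succeq\frac12\tilde M_0$, start a new epoch.
> 3. **(T2)** If $\sum_{k\in I_j}|Y_k|\ge S_0$, start a new epoch.
> 4. Compute $\mu_{j+1}=\arg\min_{\mathcal X}Q_j$.
> 5. **(T3)** If $\tilde M_j(\bar\mu_{j+1})\ge A$, start a new epoch.

Apart from matrix operations and evaluations of $\pi$, each block requires one convex quadratic minimization over $\mathcal X$.

**Theorem 2.** *Under Assumptions 1 and 2, if $m^2\le B\le T/\sqrt d$, then Algorithm 2 satisfies, for all $\Theta\ge0$,*
$$\mathcal R(\Theta)=O\Big(L^{12}B+\mathbf 1\{\Theta>B/d\}\,L^6\,\frac{\sqrt d\,T\Theta}B\Big).$$

*Proof.* The hypotheses give $s\le1/r$ and $pm\le d$. Test (T1) ensures that $\Sigma_j\preceq(2L+1)r^{-2}I$, so (3) holds. Use Lemma 3 with $S=2S_0$ and work on $\Omega$.

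Fix an epoch with $J$ blocks and set of cycles $I$. By (T2), $\sum_I|Y_k|\le S_0+m\sigma\le2S_0$. Hence Lemma 3(b) applies to every $I_j$, and
$$
\Delta_{I_j}\le\Delta_I\le L^2\Big(\Theta_I+\frac{2A}{rL^3}\Big).\tag{7}
$$
Steps 1–3 hold whatever the value of $\Theta_I$.

**Step 1: one block changes the model little.** Let $G_j$, $\mathbf H_j$ and $V_j$ be the sums over block $j$ of $\tilde g_k$, $\tilde H_k$ and $Y_k^2$. Then $\sum_jV_j\le2\sigma S_0$. Lemma 3(a) gives
$$
\|G_j\|_{\Sigma_j}^2\le mLV_j,\qquad\|\Sigma_j^{1/2}\mathbf H_j\Sigma_j^{1/2}\|\le2\sigma mL,\qquad\|\Sigma_j^{1/2}\mathbf H_j\Sigma_j^{1/2}\|_F^2\le4L^2dmV_j.\tag{8}
$$
For the last bound, let $\Xi$ have columns $u_k$ and use $\|\Xi\operatorname{diag}(Y)\Xi^\top\|_F\le\|\Xi\|\,\|\operatorname{diag}(Y)\Xi^\top\|_F$.

For $j\le J$, no test has fired before block $j$. So $\tilde M_{j-1}\succeq\frac A{2L}I$ and $\tilde M_{j-1}(\bar\mu_j)\le A$. For $v=(y,a)$ we have $(v_j,0)=v-a\bar\mu_j$. Since $\Sigma_j^{-1}\preceq(r^2/A)P_{j-1}$,
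$$
\|\Sigma_j^{-1/2}v_j\|^2\le\frac{r^2}A\big(2\tilde M_{j-1}(v)+2a^2A\big)\le\frac{6Lr^2}A\tilde M_{j-1}(v).\tag{9}
$$
By (8) and (9),
$$
|\tilde M_j(v)-\tilde M_{j-1}(v)|\le\frac{12mL^3}A\tilde M_{j-1}(v)\le\frac12\tilde M_{j-1}(v).\tag{10}
$$
In particular $\tilde M_J\succ0$. We may therefore define $\mu_{J+1}=\arg\min_{\mathcal X}Q_J$ even if the algorithm does not compute it.

**Step 2: the linear term.** By (10), $P_j^{-1}\preceq2P_{j-1}^{-1}\preceq(2r^2/A)\Sigma_j$. Thus (8) gives
$$
\sum_j\|G_j\|_{P_j^{-1}}^2\le\frac{4r^2mL\sigma S_0}A\le\frac AL.\tag{11}
$$
Since $\mu_j$ minimizes $Q_{j-1}$ over $\mathcal X$, every $y\in\mathcal X$ satisfies
$$Q_j(y)\ge Q_{j-1}(\mu_j)+\langle G_j,y-\mu_j\rangle+\|y-\mu_j\|_{P_j}^2.$$
Minimizing and summing over $j$ gives $\min_{\mathcal X}Q_J\ge-A/L$.

We also have $Q_J(\mu_{J+1})\le Q_J(\mu_J)=Q_{J-1}(\mu_J)$. The same inequality then gives $\|\mu_{J+1}-\mu_J\|_{P_J}\le\|G_J\|_{P_J^{-1}}$. As $\tilde M_J(\bar\mu_J)=\tilde M_{J-1}(\bar\mu_J)\le A$, it follows from (11) that
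$$b:=\tilde M_J(\bar\mu_{J+1})\le3A.$$
Optimality of $\mu_{J+1}$ gives $Q_J(y)\ge-A/L+\tilde M_J(\bar y-\bar\mu_{J+1})$ on $\mathcal X$. By the Cauchy–Schwarz inequality,
$$
\sum_I\langle\tilde g_k,\mu_k-y\rangle=\tilde M_J(\bar y)-Q_J(y)\le2\sqrt{b\,\tilde M_J(\bar y)}-b+\frac AL.\tag{12}
$$

**Step 3: the cost of exploration.** Put $K_j=\lambda P_{j-1}^{-1/2}\mathbf H_jP_{j-1}^{-1/2}$. By (10), $\|K_j\|\le1/2$, and so $\operatorname{tr}K_j\le\log\det(I+K_j)+\|K_j\|_F^2$. The logarithms sum to $\log(\det P_J/\det P_0)$. This is at most $dL$, because $\|P_J\|$ is polynomially bounded. By (8),
$$
\frac A{r^2}\sum_j\operatorname{tr}(P_{j-1}^{-1}\mathbf H_j)\le\frac{AdL}{\lambda r^2}+\frac{\lambda r^2}A\cdot8L^2dm\sigma S_0\le\frac{2A}L.
$$
Gaussian integration by parts gives
$$\operatorname{tr}H_k=\mathbb E_k\langle\nabla\varphi_k(X_k),\Sigma_k^{-1/2}u_k\rangle\le7\kappa\sqrt d/s.$$
Lemma 3(b), applied to the first $d$ coordinate vectors, then gives $s^2\sum_I\operatorname{tr}\tilde H_k\le7\kappa s\sqrt d\,|I|+d\Delta_I$. Adding the two parts of $\Sigma_j$ and using the trace bound of Lemma 3, we get
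$$
\sum_I\operatorname{tr}(\Sigma_kH_k)\le\frac{2A}L+2d\Delta_I+7\kappa s\sqrt d\,|I|.\tag{13}
$$

Fix $y\in\mathcal X$ and put $\Gamma=\lambda\sum_I\|y-\mu_k\|_{H_k}^2\ge0$. Sum Lemma 2 over $I$ and insert (12), (13) and Lemma 3(b). For every $\rho\ge\max\{r,\rho_I(\bar y)\}$, this gives
$$
U_I(y)\le2\sqrt{b\,\tilde M_J(\bar y)}-b-\frac{r\sqrt L}{20\rho}\Gamma+O\Big(\Delta_I\rho+\frac AL+s\sqrt d\,|I|\Big).\tag{14}
$$
The remainders from Lemma 2 are included in $O(\Delta_I\rho)$, since $\Delta_I\ge\sigma\ge Te^{-L}$.

Call the epoch *calm* if $\Theta_I\le A/(rL^3)$, and *disturbed* otherwise.

**Step 4: calm epochs.** Here (7) gives $\Delta_I\le3A/(rL)$. Let $M_j$ be defined like $\tilde M_j$, with $H_k$ in place of $\tilde H_k$. The forms $M_j$ increase with $j$. We claim that
$$
\tfrac12M_j\preceq\tilde M_j\preceq\tfrac32M_j\qquad(0\le j\le J).\tag{15}
$$
This is clear for $j=0$. Suppose it holds for all indices below $j$. The first inequality in (9), together with $A\|v\|^2\le LM_j(v)$, gives
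$$
\rho_{I_j}(v)^2\le\frac{r^2}A\big(3M_j(v)+2a^2A\big)\le\frac{3Lr^2}AM_j(v).\tag{16}
$$
By Lemma 3(b), $|\tilde M_j(v)-M_j(v)|\le\lambda\Delta_I\rho_{I_j}(v)^2\le9M_j(v)/L$. This proves (15). In particular, (T1) never fires in a calm epoch.

Put $x=\Gamma/A$. Since $M_J(\bar y)\le\Gamma+2A/L$, the first inequality in (16) allows the choice $\rho=2r\sqrt{1+x}$ in (14). Using (15) and $b\le3A$, we obtain
$$
U_I(y)\le-b+A\Big(6\sqrt x-\frac{\sqrt L}{60}\min\{x,\sqrt x\}\Big)+O\Big(\frac A{\sqrt L}+s\sqrt d\,|I|\Big).
$$
The expression multiplying $A$ is negative for $x\ge1$, and is at most $O(L^{-1/2})$ for $x\le1$. Hence, for all $y\in\mathcal X$,
$$
U_I(y)\le A-b+O(s\sqrt d\,|I|).
$$
If the epoch ends by (T3), then $b\ge A$. If it ends by (T2), then $\frac p6\sum_I|Y_k|\ge A$. So every calm epoch that ends in a restart satisfies
$$
U_I(y)-\frac p6\sum_I|Y_k|\le O(s\sqrt d\,|I|).\tag{17}
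$$
A calm epoch that is cut off by the horizon satisfies (17) with an additional term $A$.

**Step 5: disturbed epochs.** Here $A\le rL^3\Theta_I$, and (7) gives $\Delta_I\le3L^2\Theta_I$. The comparison (15) may fail. However, $\Sigma_k\succeq s^2I$ allows the choice $\rho=2/s\ge r$ in (14), and Lemma 3(b) gives
$$\tilde M_J(\bar y)\le\Gamma+2A/L+\lambda\Delta_I\rho^2.$$
Let $\beta=r\sqrt L/(20\rho)$ and use $2\sqrt{b\tilde M_J(\bar y)}\le\beta\tilde M_J(\bar y)+b/\beta$. The term $\beta\Gamma$ cancels the curvature term in (14). The other terms satisfy
$$\frac{2\beta A}L\le A,\qquad\beta\lambda\Delta_I\rho^2\le\Delta_I\rho,\qquad\frac b\beta=O\Big(\frac{A\rho}r\Big).$$
Therefore
$$
U_I(y)\le O\big(L^3\Theta_I/s+s\sqrt d\,|I|\big).\tag{18}
$$

**Step 6: summation.** We have $A/(rL^3)=BL^6/d$, so disturbed epochs can occur only when $\Theta>B/d$. The epochs are disjoint, and at most two are cut off by the horizon. By (17) and (18), Lemma 4 applies with
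$$K=O\big(A+s\sqrt d\,T+\mathbf 1\{\Theta>B/d\}L^3\Theta/s\big).$$
The remaining term of Lemma 4 is $O(m+d\Theta)$. Here $d\Theta\le B$ if $\Theta\le B/d$, and $d\Theta\le\Theta/s$ in all cases. Substituting $A$ and $s$ completes the proof. ∎

## 5. Lower Bound and the Optimal Regret Curve

The next result holds even if the agents pool their observations instantly. The environment only adds decision-dependent constants to one fixed function.

**Theorem 3.** *Let $\mathcal X$ satisfy Assumption 1, and put $\ell=128\log(8NT)$. Suppose an algorithm has expected regret at most $B>0$ when $f_t^i(x)=\|x\|/2$ for all $i$ and $t$. Then, for every $\Theta\ge B/d$,*
$$\mathcal R(\ell\Theta)\ge\frac T{8\kappa}\min\Big\{1,\frac{\sqrt d\,\Theta}B\Big\}.$$

*Proof.* Call the run on $\|x\|/2$ the *reference run*. By Markov's inequality, it satisfies
$$
\frac1N\sum_{t,i}\frac{\|x_t^i\|}2\le4B\tag{19}
$$
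with probability at least $3/4$.

For a convex $1$-Lipschitz function $f$, consider the environment
$$f_t^i=f+c_t^i,\qquad c_t^i=\|x_t^i\|/2-f(x_t^i).$$
If this choice would make the variation exceed $\ell\Theta$, the environment keeps its previous constants from then on. Until that time, the agents receive the same values as in the reference run with the same random numbers. The variation is at most $\frac2N\sum_{t,i}|c_t^i|$. The constants cancel in the regret, which equals
$$\frac1N\sum_{t,i}\big(f(x_t^i)-\min_{\mathcal X}f\big)\ge0.$$
Put $\alpha=\sqrt{2\log(8NT)/d}$, so that $\ell\Theta\ge64\alpha^2B$.

*Case $\alpha\le1/2$.* Let $\varepsilon=\min\{1,\ell\Theta/(8\alpha B)\}$. Then $\varepsilon\ge2\alpha$. Draw a uniformly random unit vector $e$ and take
$$
f(x)=\tfrac12\max\{\langle w,x\rangle:\|w\|\le1,\ |\langle w,e\rangle|\le\alpha\}-\tfrac\varepsilon2\langle e,x\rangle.
$$
This function is convex and $1$-Lipschitz, and $f(e/\kappa)=(\alpha-\varepsilon)/(2\kappa)\le-\varepsilon/(4\kappa)$. If $|\langle e,x\rangle|\le\alpha\|x\|$, the maximum equals $\|x\|$. For such $x$,
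$$
f(x)\ge0,\qquad\big|f(x)-\|x\|/2\big|\le\varepsilon\alpha\|x\|/2.\tag{20}
$$

The reference run is independent of $e$. Each of its $NT$ points violates $|\langle e,x\rangle|\le\alpha\|x\|$ with probability at most $2\exp(-d\alpha^2/2)=1/(4NT)$. So with probability at least $1/2$, both (19) and (20) hold along the reference run.

On that event, imitating the whole reference run requires variation at most $8\varepsilon\alpha B\le\ell\Theta$. The two runs then coincide, and the regret is at least $\varepsilon T/(4\kappa)$. Some fixed $e$ therefore gives expected regret at least $\varepsilon T/(8\kappa)$. Since $\ell/(8\alpha)\ge\sqrt d$, the claim follows.

*Case $\alpha>1/2$.* Now $\ell\Theta\ge16B$. Fix a unit vector $e$ and take $f(x)=\pm\langle e,x\rangle/2$ with a uniformly random sign. Along the reference run $|c_t^i|\le\|x_t^i\|$, so under (19) the two runs coincide for either sign. On this event the regret, averaged over the sign, is at least $T/(2\kappa)$. One of the signs therefore gives expected regret at least $3T/(8\kappa)$. ∎

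**Theorem 4 (optimal regret curve).** *Under Assumptions 1 and 2, the following hold on every connected network.*

*(a) For every $B\in[(d+D)^2,T]$ there is an algorithm, not depending on $\Theta$, such that $\mathcal R(\Theta)=\tilde O(\Phi(B,\Theta))$ for all $\Theta\ge0$.*

*(b) Every algorithm satisfies $\mathcal R(\ell\Theta)\ge\Phi(B,\Theta)/(16\kappa)$ for all $\Theta\ge0$, where $B=\mathcal R(0)$ and $\ell=128\log(8NT)$.*

*Proof.* (a) If $B\le T/\sqrt d$, use Theorem 2. Otherwise $B^2\ge m^2T/\sqrt d\ge mT$, so Theorem 1 applies. In that case, for $\Theta\le B/d$, its second term is at most $T/\sqrt d\le B$. In both cases the bound $R^T\le2T$ supplies the minimum in (1).

(b) We have $B>0$, because the first decision cannot minimize both $\langle e,x\rangle$ and $-\langle e,x\rangle$. Combine $\mathcal R(\ell\Theta)\ge\mathcal R(0)=B$ with Theorem 3. ∎

**Corollary 1 (known variation).** *If $\Theta$ is known, regret $\tilde O(d\Theta+(d+D)^2)$ is attainable. For $\Theta\ge(d+D)^2/d$, the minimax regret is, up to logarithmic factors,*
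$$\min\big\{T,\ d^{1/4}\sqrt{T\Theta},\ d\Theta\big\}.$$

*Proof.* For the upper bounds, use Theorem 4(a) with $B=d\Theta+m^2$, and Theorem 1 with $B=d^{1/4}\sqrt{T\Theta}$. The second value is at least $\sqrt{mT}$ when $\Theta\ge m^2/d$. If either value exceeds $T$, use $R^T\le2T$ instead.

For the lower bound, put $\Theta'=\Theta/\ell$. Every $B>0$ satisfies either $B\ge d\Theta'$ or
$$\Phi(B,\Theta')\ge\min\{T,\ B+\sqrt d\,T\Theta'/B\}\ge\min\{T,\ d^{1/4}\sqrt{T\Theta'}\}.$$
Now apply Theorem 4(b). ∎

**Corollary 2 (unknown variation).** *Fix $\mathcal X$, the network, $a\in(0,1)$ and $q>0$. A bound $\mathcal R(\Theta)=\tilde O(T^a+\Theta^q)$, valid for all $\Theta$ simultaneously, is attainable if and only if $aq\ge1$.*

*Proof.* Suppose $aq\ge1$. For large $T$, take $B=dT^a$ in Theorem 4(a). The regret is $\tilde O(T^a)$ for $\Theta\le T^a$, and it is at most $2T\le2\Theta^q$ otherwise.

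Conversely, such a bound gives stationary regret $B=\tilde O(T^a)$. Theorem 3 with $\Theta=B$ then gives $T=\tilde O(T^a+T^{aq})$, which forces $aq\ge1$. ∎

## 6. Conclusion

We have determined, up to logarithms, how the regret of distributed one-point convex optimization must depend on an unknown variation when the objectives react to the decisions. A method with stationary regret $B\ge(d+D)^2$ can absorb variation $B/d$ at no further cost, and (1) gives its best possible behavior beyond that point. In this range, neither the topology nor the number of agents changes the answer.

The range $B<(d+D)^2$, the sharp dependence on $\kappa$, and the corresponding curves for smooth or non-convex objectives are not settled here. We have not optimized the logarithmic factors.
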